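# Undecidable recognition in a large diluted neural network with ever changing synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly diluted net of binary neurons is considered whose synapses keep adapting, by the energy saving learning rule, while the net runs in parallel on its own activity. Fix a two-counter program, and a word in which a fixed fraction of the neurons is active. It is proved that, with probability tending to one as the net grows, specially chosen noisy versions of this one word can train the net to execute the program on any input. The net returns to the word if and only if the program stops, so that recognition is undecidable in one fixed finite net. The weights are exact real numbers, initially at most half the margin parameter in size, and the thresholds are arbitrary. The result holds for the global rule, and for the local rule with learning rate $1/m$, where the integer $m$ matches the typical number of active inputs of a neuron.

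**Keywords:** recurrent neural network, energy saving learning rule, double dynamics, noisy patterns, retrieval, counter machine, undecidability

**PACS numbers:** 84.35+i, 87.10+e

## 1. Introduction

This article asks what a recurrent net can do when it is left to itself while its synapses go on changing. With frozen weights the answer is simple. A net of $N$ binary neurons has $2^N$ states, so it ends in a cycle, and a finite calculation shows whether a given cue leads to a given word.

Heerema and van Leeuwen [1] argued that the weights of a biological net are never frozen, and let their energy saving learning rule [2] act during retrieval too. Their simulations of this double dynamics showed fixed points and, unexpectedly, two-state attractors, a matter which they left open. A later article [3] corrected their formula for the average weights, which we shall not need, but it treats retrieval with fixed weights. Two questions therefore remain. Must the net settle into some cycle? Can one tell whether it will recognize the word?

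One might expect positive answers. The rule is the delta rule of Widrow and Hoff [4], and its global form is Kaczmarz's projection method [5]. Along a given sequence of patterns it does not amplify differences between weights. Moreover, several families of piecewise contracting maps are known to be asymptotically periodic for almost all parameter values [6].

We show that both answers are negative. Take a large net with random dilution $0<d<1$, and a word $\xi$ of mean activity $0<a<1$. Let the initial weights be at most half the margin parameter in size. For almost every such net, a training list of patterns, each differing from $\xi$ in a bounded number of bits, can install any given two-counter program together with its input. The net then runs the program without external help, and comes to rest at $\xi$ precisely when the program stops. This holds for the global rule, and for the local rule with rate $1/m$, where $m$ is an integer close to $(1-d)aN$.

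The unbounded memory consists of learning errors. Each time a certain synapse is used, its distance to its limiting value shrinks by a fixed factor. The ratio of two such distances therefore records how much more often one synapse has been used than the other. The difficulty is to read this ratio, since reading is itself a learning step, which changes the weights by far more than the quantities being read.

Universality is known for other kinds of net. Siegelmann and Sontag [7] obtained it with analog neurons and designed fixed weights, and Šíma [8] with a binary net and three additional analog neurons. In the plastic nets of Cabessa and Siegelmann [9] the changes of the weights are not constrained by a learning rule. Dabagia, Papadimitriou and Vempala [10] simulate Turing machines with Hebbian assemblies, but the number of neurons must grow with the tape. Learning algorithms can also be made to compute by designing their data, loss function or game [11–13]. Here the neurons are binary and finite in number, the wiring is random, and every synapse obeys the same prescribed rule at every step. We know of no earlier undecidability result of this kind. The idea that a contracting map can hold information in a ratio of shrinking coordinates is familiar from Kruglikov and Rypdal [14].

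The result concerns the exact model. The training lists are designed, the required size of the net is enormous, and the precision needed grows during the computation. The last point accords with a recent proof that strictly stable gradient updates cannot keep counting at a fixed readout margin [15]. For words of activity $0.2$, the slower local rates recommended in [1] are not covered.

Section 2 fixes the model. In section 3 we analyse the kinds of neuron that will be needed. In section 4 we connect them, train them and locate them in a random net, which yields the theorem of section 4.5.

## 2. A net that learns during retrieval

### 2.1. The double dynamics

Neuron $i$ has activity $x_i\in\{0,1\}$. We call $s_i=2x_i-1$ its state, written $+$ (on) or $-$ (off). It has adaptable synapses from a set $V_i$ of other neurons, and no further synapses. Its input pattern is $X_i=(x_j)_{j\in V_i}$, and $|X_i|$ is the number of active inputs. Its potential and its error are

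$$h_i=w_i\cdot X_i-\theta_i,\qquad e_i=\kappa s_i-h_i, \tag{1}$$

where $\theta_i$ is the threshold and $\kappa>0$ the margin parameter. The learning rule and the neuron dynamics of [1] read

$$w_i(t+1)=w_i(t)+\eta_i\,e_i(t)\,X_i(t), \tag{2}$$

$$x_i(t+1)=\Theta(h_i(t)). \tag{3}$$

The value of the step function $\Theta$ at zero may be $0$ or $1$. As in [1], the new activity is computed with the old weights. The learning rate is

$$\eta_i=1/|X_i|\quad\text{(global rule)}\qquad\text{or}\qquad \eta_i=1/m\quad\text{(local rule)}. \tag{4}$$

During *training* the patterns $x(t)$ are imposed and only (2) acts. In the *free run* a cue is imposed once, after which (2) and (3) both act. The word $\xi$ is *recognized* if $x(t)=\xi$ for all large $t$ in the free run.

We rescale so that $\kappa=1$, usually drop the index $i$, and write $\lambda=\eta|X|$. If the input and the state of a neuron stay the same, its error is multiplied by $1-\lambda$ at each step.

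### 2.2. The assumptions

Fix $0<d<1$ and $0<a<1$, and let $N$ be large.

- **(A1)** Each connection $j\to i$, $j\ne i$, is present with probability $1-d$, independently of the others.
- **(A2)** The word $\xi$ is fixed before the connections are drawn and has $aN+O(\sqrt N)$ active neurons. The integer $m$ equals $(1-d)aN+O(\sqrt N)$.
- **(A3)** The thresholds are arbitrary real numbers, and the initial weights obey $|w_{ij}|\le\kappa/2$.

The *tabula rasa* with zero thresholds used in [1] satisfies (A3). We put $\epsilon=1/m$, which is small.

A two-counter program $\Pi$ is a finite flow chart acting on two non-negative integers. An instruction raises a counter by one, lowers a counter known to be positive by one, branches on whether a counter is zero, or stops. We use Minsky's theorem [16]: there is a program for which no algorithm decides, given $r$, whether it stops when started from $(r,0)$.

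### 2.3. Machine and background

We shall single out $n$ neurons, the *machine*, where $n$ depends only on $\Pi$. All other neurons form the *background* and keep their values in $\xi$. The active background inputs of a neuron are its *bias inputs*. The machine has four kinds of neuron:

- four *cells*, of which two are counters and two are timers;
- *gates*, which observe the cells;
- *tokens*, which mark the current place in the program;
- *lines*, which drive the cells and the gates.

Until section 4.4 we assume the following.

- **(E1)** The connections within the machine are exactly those specified below. On the machine, $\xi$ equals the rest configuration of section 4.1.
- **(E2)** Each cell has $m-2$ bias inputs, and every other machine neuron has $m$.
- **(E3)** Every neuron has between $m/2$ and $3m/2$ bias inputs.

For large $N$, (E3) gives $0<\lambda<2$ for all patterns that occur.

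## 3. Neurons that compute while they learn

We shall prescribe sequences of states for each kind of neuron. The resulting formulas for the weights use only (2), so they hold in training as well as in the free run. We note separately when (3) produces the prescribed states by itself.

### 3.1. Tokens, lines and background neurons

Suppose that a neuron receives only patterns from a linearly independent set $\{F,X^1,\ldots,X^p\}$. Call a sequence of its inputs and states *legal* if two conditions hold. The state changes after every step with input $F$, and after no other step. Each $X^j$ always occurs with the same state $s^j$. We call $F$ the *flip pattern*.

Let $c=\lambda/(2-\lambda)>0$, with $\lambda$ evaluated at $F$. By linear independence there is a vector $\bar w$ with

$$\bar w\cdot F=\theta,\qquad \bar w\cdot X^j=\theta+s^j\left(1+c\,F\cdot X^j/|F|\right).$$

To the state $s$ we assign the weights

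$$w^{s}=\bar w-c\,s\,F/|F|. \tag{5}$$

With these weights, the potential on $X^j$ in state $s^j$ is $s^j$, so neither the weights nor the state change. The potential on $F$ is $-cs$, so the state flips. Since $\lambda(1+c)=2c$, rule (2) then turns $w^s$ into $w^{-s}$. Thus (5) solves (2) along every legal sequence.

For the actual weights, let $v$ be the projection of $w-w^s$ on the span of the input patterns. A legal step with input $X$ gives

$$v\to v-\eta(v\cdot X)X,\qquad \|v\|^2\to\|v\|^2-\eta(2-\lambda)(v\cdot X)^2. \tag{6}$$

The norm never grows. Over a list containing all the patterns it strictly decreases for every $v\neq0$, so the associated linear map has norm less than one. After sufficiently many repetitions of a closed legal list of this kind we therefore have

$$\|v\|<\min(1,c)/\sqrt N. \tag{7}$$

This inequality persists along every legal continuation. It ensures that each potential has the same sign as for $w^s$. Hence (3) makes the neuron flip on $F$ and only on $F$.

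The same argument applies to a background neuron, with $1$ in place of $\min(1,c)$. Its state $s$ is constant. As reference we take a vector supported on its bias inputs that gives potential $s$, and no independence is needed.

Incidentally, (5) shows that a neuron with the constant input $F$ can oscillate with period two for any $0<\lambda<2$. Two-state attractors thus occur even for the global rule.

### 3.2. The elementary actions of a cell

Besides its $m-2$ bias inputs, a cell has four *corner lines* $\ell_0,\ldots,\ell_3$ and three *extra lines* $\ell_\alpha,\ell_\beta,\ell_g$ of its own. Corner indices are taken modulo 4. Let $X_k$ be the pattern consisting of the bias inputs, $\ell_k$ and $\ell_{k+1}$. Then

$$|X_k|=m,\qquad X_0+X_2=X_1+X_3. \tag{8}$$

The cell is *at corner $k$* when its input is $X_k$, possibly with one extra line added. Put $\phi_k=w\cdot X_k-\theta$, and write $\phi$ for the value at the present corner.

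A *plain step* has no extra line. For both rules it has $\lambda=1$, so it replaces $\phi$ by the present state, while (3) gives the sign of the old $\phi$ as the next state.

With an extra line the learning rate is $\epsilon'=1/(m+1)$ for the global rule, and $\epsilon'=1/m$ for the local rule. We abbreviate

$$\rho=1-\epsilon',\qquad \sigma=m\epsilon'.$$

The weights of the extra lines are written $2-\alpha$, $2-\beta$, $2-g$. By (A3), the deficits $\alpha,\beta,g$ are initially between $3/2$ and $5/2$. The cell is *ready* if its state is $+$ and $\phi=-1$.

**Pauses.** Let the cell be ready. Turn on one extra line, say $\ell_\alpha$, for one or more steps, all with state $+$. Follow these by two plain steps with states $+,-$. The cell is then ready again. We call this a *pause*, or a *pulse* if the line is on for only one step.

While the line is on, the errors are $\alpha,(1-\lambda)\alpha,\ldots$, where $1-\lambda$ is $0$ or $-\epsilon$. Their sum $S$ lies in $(0,\alpha]$. The deficit becomes $\alpha-\epsilon'S$, and $\phi$ becomes $-1+\sigma S$. A pause therefore keeps the deficit positive and never increases it, and a pulse multiplies it by exactly $\rho$.

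If $\alpha<1$, the potentials are positive while the line is on, and $-1+\sigma S<0$. Then (3) produces the stated states.

**Moves.** Assign to the corners the signs

$$(\tau_0,\tau_1,\tau_2,\tau_3)=(-,-,-,+).$$

A *move* from corner $k-1$ to corner $k$ consists of the following steps.

| Step | Input | State |
|---|---|---|
| entry step | $X_k$ | $-\tau_{k-1}$ |
| open step | $X_k$ and $\ell_g$ | $z$ |
| third step | $X_k$ | $+$ |
| fourth step, only if $\tau_k=-$ | $X_k$ | $-$ |

The *outcome* $z$ is not prescribed. In the free run it is the sign of the entry potential, and in training we may choose it. After the move, $\phi_k=\tau_k$ and the next state is $-\tau_k$.

The open step erases the outcome. At this step $\phi=\pm1$, so for $g\le1/2$ the potential $\phi+2-g$ is positive. The new value of $\phi$ is

$$(1-\sigma)\phi+\sigma(z-2+g)\le1-\sigma(2-g)<0.$$

Hence (3) produces the remaining states, whatever $z$ was. For any $g\geq0$, the open step changes $g$ into

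$$\rho g+\epsilon'(2-z+\phi)\le g+4\epsilon, \tag{9}$$

which is again positive if $g$ is.

**Turns and tests.** A *turn* takes a ready cell from corner 0 through the corners $1,2,3,0$, in 15 steps. A *test* is a turn with two steps added, both with state $+$. The first uses $\ell_\alpha$ just before the cell leaves corner 0. The second uses $\ell_\beta$ just before it leaves corner 1.

These steps act like the first step of a pulse. They multiply $\alpha$ and $\beta$ by $\rho$, and the cell leaves the two corners with $\phi=-1+\sigma\alpha$ and $\phi=-1+\sigma\beta$, in terms of the old deficits. By the outcome of a turn or test we mean the outcome of its move to corner 2.

### 3.3. The potentials at the four corners

Any step at corner $k$ changes the vector $(\phi_0,\ldots,\phi_3)$ by a multiple of a vector $G_k$ with components $X_k\cdot X_j/m$. At the positions $j=k,k+1,k+2,k+3$, these are $1,\ 1-\epsilon,\ 1-2\epsilon,\ 1-\epsilon$. Define

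$$
\begin{aligned}
\Phi_0&=(-1,\,-2,\,-1+\epsilon,\,\epsilon), &\qquad \Phi_1&=(-\epsilon,\,-1,\,0,\,1-\epsilon),\\
\Phi_2&=(-1+\epsilon,\,-2+\epsilon,\,-1,\,0), &\qquad \Phi_3&=(0,\,-1-\epsilon,\,-\epsilon,\,1).
\end{aligned}
\tag{10}
$$

One checks that $(\Phi_k)_k=\tau_k$ and $\Phi_k=\Phi_{k-1}-(-1)^kG_k$. So (10) is a periodic solution for repeated turns. Its essential property is $(\Phi_1)_2=0$: the cell enters corner 2 with potential exactly zero, for every $m$ and every threshold. The outcome is then decided by arbitrarily small deviations, and the rest of the turn undoes the learning caused by the reading.

While the cell is at corner $k$, write

$$(\phi_0,\ldots,\phi_3)=\Phi_k+u+\delta\,G_k,\qquad u_k=0 .$$

The vector $u$ is constant during the stay. Put $f=u_{k+1}$ and $f'=u_{k-1}$. By (8), $u_{k+2}=f+f'$.

If the cell leaves with the value $\delta$, its entry potential at corner $k+1$ is

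$$(\Phi_k)_{k+1}+f+(1-\epsilon)\delta.$$

The new $u$ equals $u+\delta G_k-[f+(1-\epsilon)\delta]\,G_{k+1}$. Its components $k+2$ and $k$ give

$$(f,f')\ \to\ \big(\epsilon f+f',\ -(1-\epsilon)f\big)+\delta\,\big(-\epsilon^2,\ \epsilon(2-\epsilon)\big). \tag{11}$$

In a turn, $\delta=0$ at every departure. In a test, $\delta=\sigma\alpha$ at corner 0 and $\delta=\sigma\beta$ at corner 1. With $(f,f')$ taken at corner 0, the potential deciding the outcome is therefore

$$h_{\rm turn}=\epsilon f+f',\qquad h_{\rm test}=\epsilon f+f'+\sigma\left[(1-\epsilon)\beta-\epsilon^2\alpha\right]. \tag{12}$$

We measure $u$ by the norm

$$\|u\|^2=(1-\epsilon)f^2+\epsilon ff'+f'^2.$$

For $\delta=0$, substitution shows that (11) multiplies $\|u\|^2$ by $1-\epsilon$. Thus a turn multiplies $\|u\|$ by $(1-\epsilon)^2$. Put $\mu=\max(\alpha,\beta)$. For small $\epsilon$, a test increases $\|u\|$ by at most $\mu$, and $|\epsilon f+f'|\le2\|u\|$. Pauses leave $u$ unchanged.

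### 3.4. Counters and timers

We say that a cell *stores* the integer $C\ge0$ if

$$\frac{(1-\epsilon)\beta}{\epsilon^2\alpha}=\rho^{\,\zeta-3C}\quad\text{with}\quad \tfrac12<\zeta<\tfrac52. \tag{13}$$

We call it *clean* if $\|u\|<\epsilon^4\mu$.

Three pulses on $\ell_\alpha$ raise $C$ by one, and three on $\ell_\beta$ lower it by one. Tests, turns and pauses on $\ell_g$ preserve $C$. None of these operations changes $\zeta$, so no error accumulates.

The ratio (13) is below $\rho^{1/2}$ if $C=0$, and above $\rho^{-1/2}$ if $C\ge1$. The last term of $h_{\rm test}$ is accordingly negative or positive, with modulus at least

$$\sigma(1-\rho^{1/2})\,\epsilon^2\mu\ \ge\ \tfrac14\epsilon^3\mu .$$

For a clean cell the other terms together have modulus below $2\epsilon^4\mu$. *The outcome of a test on a clean cell is thus $-$ if $C=0$, and $+$ if $C\ge1$.*

One instruction applied to a clean cell leaves $\|u\|\le2\mu$, in terms of the old $\mu$, and reduces $\mu$ by a factor no smaller than $\rho^3$. A further $m^2$ or more turns multiply $\|u\|$ by at most $e^{-2m}$. For large $m$ the cell is then clean again.

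The machine has a size independent of $m$, so it needs a way of waiting this long. A *timer* is a cell whose lines $\ell_\alpha,\ell_\beta$ are never used. It starts at corner 0, where (10) gives

$$f-f'=\phi_1-\phi_3+2+\epsilon.$$

By (A3), $|\phi_1-\phi_3|\le2$, so $u\ne0$. The map (11) with $\delta=0$ is invertible, so $u$ never vanishes.

The linear part of (11) has trace $\epsilon$ and determinant $1-\epsilon$. Its fourth power has the eigenvalues $(1-\epsilon)^2e^{\pm i\omega}$, where

$$\omega=4\arcsin\frac{\epsilon}{2\sqrt{1-\epsilon}}=2\epsilon+O(\epsilon^2).$$

In the $j$-th turn we therefore have $h_{\rm turn}=A(1-\epsilon)^{2j}\cos(j\omega+\psi)$ with $A\ne0$. In the free run the outcomes form alternating runs of $+$ and $-$. Each complete run has finite length, at least $\pi/\omega-1\ge m$.

Consider the following loop. Repeat some task, each time followed by a turn of the timer, until the outcome is $+$. Then continue until it is $-$, and then until it is $+$ again. The loop ends, and its last stage performs the task at least $m$ times.

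Nest two such loops, one for each timer, and let the innermost task be one turn of each counter. We call this the *cleaning routine*. In the free run it gives both counters at least $m^2$ turns.

### 3.5. Gates

A cell produces an unprescribed outcome at every move, and a token must be shielded from all but the one it needs. This is the task of the gates. A gate has $m$ bias inputs and eight machine inputs: one cell and seven lines of its own. Let $\nu(t)$ be the number of these eight that are on. Let $D$ be the largest value of $|w_j-2|$ among their weights.

From (1) and (2),

$$h(t)=s(t-1)+[\lambda(t-1)-1]\,e(t-1)+w(t)\cdot[X(t)-X(t-1)]. \tag{14}$$

Here $|\lambda-1|\le8\epsilon$, $\eta\le\epsilon$ and $\eta=\epsilon+O(\epsilon^2)$.

Training will begin with a step at which $\nu=0$. Then $\lambda=1$, so the first error affects neither the eight weights nor later errors. From then on, as long as $D\le3$, equation (14) gives

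$$|e(t)|\le42+8\epsilon|e(t-1)|,\qquad\text{hence}\qquad |e(t)|\le43.$$

If $D\le1/10$, then $h(t)$ differs by less than one from the odd integer $s(t-1)+2[\nu(t)-\nu(t-1)]$. In that case (3) reduces to

$$s(t+1)=\begin{cases}+&\text{if }\nu(t)>\nu(t-1),\\ -&\text{if }\nu(t)<\nu(t-1),\\ s(t-1)&\text{if }\nu(t)=\nu(t-1).\end{cases} \tag{15}$$

In training we impose (15), apart from one exception in section 4.1.

Using a gate disturbs its weights, and we have to restore them. Let one input $j$ run through $L+2$ cycles (on, on, off), with $L=10^5$, while the other inputs stay constant. By (15), from the third cycle onwards the gate has the states $(-,+,-)$, preceded by $-$, whatever its earlier history.

By (14), the errors in such a cycle are $-w_j$, $2$ and $w_j-2$, up to $O(\epsilon)$. Input $j$ is on in the first two steps, so

$$w_j\to w_j+\epsilon(2-w_j)+O(\epsilon^2). \tag{16}$$

The three errors sum to $O(\epsilon)$, so the other seven weights change by only $O(\epsilon^2)$.

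The *drill* applies this to all gates at once, starting with all cells ready. First every cell performs $L+2$ pulses on $\ell_g$, with all gate lines off. The cell itself then runs through the cycles (on, on, off). Next every cell pauses on $\ell_g$, and while $\ell_g$ is on, the seven lines of each gate run through their cycles one after another. The two plain steps ending the pause complete the drill. The states of the gates at its end do not depend on what preceded it.

Time will be divided into *blocks*. Each block consists of an operation of at most 17 steps, with at most four moves, followed by the drill. Fewer than 70 steps of a block lie outside the cycles to which (16) applies, and each changes a weight of a gate by at most $43\epsilon$. Using also (9), we find for large $m$ that over one block

$$D_{\rm new}\le(1-\epsilon)^LD+3011\,\epsilon,\qquad g_{\rm new}\le\rho^L(g+16\epsilon). \tag{17}$$

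As $\epsilon\to0$, the fixed points of the right-hand sides tend to $3011/L$ and $16/L$. Within a block, $D$ and $g$ change by $O(\epsilon)$. Since $D\le5/2$ initially, induction shows that the assumption $D\le3$ is never violated.

After sufficiently many blocks we therefore have

$$D<1/20,\qquad g<1/4 \tag{18}$$

at the start of every block. Consequently $D\le1/10$ and $g\le1/2$ hold at every step of these blocks.

## 4. A program for the net

### 4.1. The flow chart

Every block starts with all cells ready at corner 0. Its operation is a pulse on $\ell_\alpha$ or $\ell_\beta$, a turn or a test of one cell, or else the stop operation described below. The cells not involved pause on $\ell_g$ for the duration of the operation.

**Ignoring an outcome.** Let $t$ be the entry step of a move. Every gate has three of its lines on at $t$, five at $t+1$ and seven at $t+2$. At the other steps of a pulse, turn or test, it has none on. Then $\nu$ rises at $t+1$ and at $t+2$, whatever the outcome. By (15), the states of the gate do not depend on that outcome.

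**Using an outcome.** A block that branches on the outcome $z$ of its turn or test has two gates $y_+,y_-$ of its own, both observing the cell concerned. For these gates we alter the prescription at the move to corner 2, whose entry state is $+$.

At $t+1$, such a gate has three lines on if its state at $t$ was $+$, and four if it was $-$. In both cases (15) gives it the state $z$ at $t+2$. At $t+2$, two more lines are turned on for $y_+$, and two are turned off for $y_-$. Hence

$$y_+\text{ has the states }(z,+)\quad\text{and}\quad y_-\text{ has the states }(z,-)\quad\text{at }(t+2,\,t+3). \tag{19}$$

We call step $t+2$ the *decision*.

**Stopping.** In the stop operation all cells pause on $\ell_g$, and every gate has $1,0,1,2$ lines on in the first four steps. By (15), every gate is off at the third step and on at the fourth. It stays on if the fourth step is repeated indefinitely. We call the fourth step the *rest step*, and reserve for it one further gate $y_0$, observing any cell.

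In training only, the rest step can be left. We present it once, and then once more with $y_0$ forced off. There follows an *exit step*, with the same lines and with $y_0$ still off. After this, the gate lines are turned off, the pauses end, and the drill follows.

**The arrangement of the blocks.** We first modify $\Pi$ harmlessly. We give it a single stop instruction. Before every other instruction we insert three more: raise the first counter, go to the stop if it is zero, and lower it again. Then we delete all instructions that cannot be reached in the flow chart. Now every instruction has a path to the stop.

Replace each raising or lowering instruction by three pulse blocks, and each zero test by a branching test block. Follow every such instruction, on each branch, by a separate copy of the cleaning routine. Replace the stop instruction by the stop block.

After the stop block, put a *loading part*, which is used only in training. It has one loop for each of the four lines $\ell_\alpha,\ell_\beta$ of the counters. Such a loop turns a timer. On outcome $+$ it pulses the line and repeats, and on outcome $-$ it passes on. The four loops are followed by a cleaning routine, and then by the first instruction.

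Finally, split the blocks into single time steps, called *nodes*. After a decision we make two copies of the remainder of the block, beginning with nodes $q_+$ and $q_-$. The rest node is followed by itself if $y_0$ is on, and by the exit node if $y_0$ is off. The result is a finite, strongly connected graph that does not depend on $m$.

Each node has a token of its own. In a *configuration* of the machine, exactly one token is on. Its node fixes the states of all lines, cells and gates, with three exceptions: the moving cell at an open step, the pair $y_\pm$ at its decision, and $y_0$ at the rest node. The *rest configuration* is that of the rest node with $y_0$ on.

### 4.2. The connections of tokens and lines

A line receives input from the tokens of those nodes after which it must keep its state. This is well defined, because the two successors of a branching node prescribe the same lines. Its flip pattern consists of the bias inputs alone. Every other pattern contains one token, which occurs in no other pattern and determines the state of the line. Section 3.1 therefore applies.

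The token of a node $q$ receives input from all tokens except its own and those of the predecessors of $q$. An ordinary token thus sees the bias inputs alone exactly when it has to turn on or off. Section 3.1 applies again.

The remaining tokens have one additional input.

- The token of $q_z$ sees $y_z$. Its flip pattern has no active token and has $y_z$ in state $z$. By (19), this pattern occurs at the decision if the outcome is $z$, and then again at $q_z$. With the other outcome the token stays off.
- The tokens of the rest node and of the exit node see $y_0$. Their flip pattern has no active token and has $y_0$ off. The rest token therefore turns on after the third step of the stop operation, and stays on as long as $y_0$ is on. If $y_0$ is forced off, the rest token turns off and the exit token turns on for one step.

Each of these tokens sees two patterns without an active token: the bias inputs with and without the gate. It also sees one pattern for each token connected to it, since at those nodes the state of its gate is fixed. These patterns are linearly independent, and each, apart from the flip pattern, occurs with only one state.

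Hence every walk through the flow chart is legal for every token and every line.

### 4.3. Training and free run

All training patterns are configurations of the machine, completed by $\xi$ on the background. They differ from $\xi$ in at most $n$ bits.

Choose a closed walk that contains every configuration, and hence $\xi$ itself. Let it start at the last node of the stop block. At that node $\nu=0$ for all gates, and each cell makes a plain step in state $-$, after which it is ready.

Repeat this walk until three conditions hold:

- inequality (7) holds for all tokens, lines and background neurons;
- (18) holds for all gates and cells;
- $\alpha,\beta<1$ for both counters.

The last condition is reached because every round contains pulses on the four lines concerned. All three conditions persist afterwards.

Next go through the loading part. Since outcomes are imposed in training, we may repeat each loop as often as we wish. A pulse on $\ell_\alpha$ or $\ell_\beta$ changes the exponent of $\rho$ in (13) by $-1$ or $+1$. We can therefore make both counters store $0$. Then we repeat the innermost task of the final cleaning routine until both are clean.

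To load an input $r$, insert $3r$ further passes through the $\ell_\alpha$ loop of the first counter. That counter then stores $r$. Its $\mu$ is reduced by a factor no smaller than $(1-\epsilon)^{3r}$, and its $u$ is unaffected. Insert also $2r$ further passes through the innermost cleaning task. These multiply $\|u\|$ by $(1-\epsilon)^{4r}$, so both counters again end up clean.

The training list thus has the form

$$U_0\,U_1^{\,r}\,U_2\,U_3^{\,r}\,U_4, \tag{20}$$

where the finite lists $U_0,\ldots,U_4$ do not depend on $r$, and a power denotes repetition. As cue we take the next configuration of the walk, which opens the first instruction.

We follow the free run by induction on time. Suppose that the patterns so far form a walk through the flow chart. The background, tokens and lines then take their prescribed next states by section 3.1. The cells do so by section 3.2, and the gates by (15) and (18). The walk therefore continues, and each decision follows the actual outcome of the cell concerned.

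By section 3.4, every cleaning routine ends and leaves both counters clean. Every test therefore gives the correct answer, and the net executes $\Pi$ from $(r,0)$.

If $\Pi$ does not stop, the active token changes at every step and is never the rest token.

If $\Pi$ stops, the net reaches the rest configuration, which is $\xi$. Each neuron then has a constant input. The background, tokens and lines keep their states by section 3.1, and the cells are in an indefinite pause. Each gate is on at two successive steps with the same input. Its error at the second is $O(\epsilon)$ and does not grow afterwards. So the net stays at $\xi$ forever.

### 4.4. The machine inside a random net

It remains to secure (E1)–(E3). By (A1), (A2) and the Chernoff bound, (E3) holds for every choice of the $n$ machine neurons, except with probability exponentially small in $N$.

Consider the ordered $n$-tuples of distinct neurons on which $\xi$ equals the rest configuration. Their number is of order $N^n$. Let $Z$ count those that satisfy (E1) and (E2).

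For a given tuple, the internal connections are correct with a positive probability independent of $N$. The numbers of bias inputs of its members are binomial variables, independent of each other and of the internal connections. The required values lie within $O(\sqrt N)$ of their means. By the local limit theorem, each has probability of order $N^{-1/2}$. Hence the mean of $Z$ is of order $N^{n/2}$.

The event for a tuple depends only on the incoming connections of its members, so disjoint tuples are independent. There are $O(N^{2n-j})$ pairs of tuples with $j\ge1$ common neurons. If both tuples of such a pair succeed, each of $2n-j$ neurons has a prescribed number of inputs that are active in $\xi$. This has probability $O(N^{-(2n-j)/2})$. Therefore

$$\operatorname{Var}Z=O(N^{\,n-1/2}),\qquad \operatorname{Prob}(Z=0)=O(N^{-1/2}), \tag{21}$$

the second estimate by Chebyshev's inequality.

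### 4.5. The result

We have now proved the main result of this article.

**Theorem.** *Let $\Pi$ be a two-counter program. There is a number $n$, depending only on $\Pi$, such that under (A1) and (A2) the following holds with probability $1-O(N^{-1/2})$ over the connections.*

*For either learning rate (4), and for all thresholds and initial weights obeying (A3), there exist a cue and finite lists $U_0,\ldots,U_4$, all of whose patterns differ from $\xi$ in at most $n$ bits, with the following property. For every $r\ge0$, the net trained with (20) and released at the cue executes $\Pi$ from $(r,0)$. If $\Pi$ stops, then $x(t)=\xi$ for all large $t$. If $\Pi$ does not stop, then $x(t)\ne\xi$ and $x(t+1)\ne x(t)$ throughout the free run.*

Three consequences follow, under the same assumptions.

*Recognition is undecidable.* Take for $\Pi$ the program of Minsky's theorem, and fix a net for which the conclusion holds. The list (20) is computable from $r$. So no algorithm decides from the training list whether this net will recognize $\xi$, or whether it will come to rest at all. Nor is the recognition time, when finite, bounded by a computable function of the length of the list.

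*The net need not reach a cycle.* Let $\Pi$ transfer the contents of one counter to the other and back, adding one in each round. The rounds become longer and longer, so the sequence of active tokens is not eventually periodic.

*The thresholds and initial weights need no fine tuning.* At the moment of release, we required (7), (13), (18), the bounds $0<\alpha,\beta<1$ and cleanness for the counters, and $u\ne0$ for the timers. These are open conditions, and the equality $\phi=-1$ is enforced by the last training step. For each $r$, the same training list therefore works for all sufficiently close thresholds and initial weights obeying (A3).

## 5. Conclusions

Letting the energy saving rule act during retrieval turns a finite automaton into a system capable of universal computation. This is so in almost every large net with dilution $0<d<1$, for a given word of mean activity $0<a<1$, with exact weights that are initially at most $\kappa/2$ in size. It holds for the global rule and for the local rule with the matched rate $1/m$. The program and its input are supplied entirely by suitably chosen noisy versions of the word.

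The proof rests on the periodic solution (10), along which a neuron repeatedly has potential exactly zero. At those moments its next state can reveal residual learning errors, however small, and the ratio (13) of two such errors serves as a counter.

We have used the fact that a plain step has $\lambda=1$, and we have used dilution to obtain the wiring. Whether recognition remains undecidable for slower local rates, or in a fully connected net, is left open.
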